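\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{babel,amsmath,amssymb,amsthm,setspace}
\usepackage[sort,comma]{natbib}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\as}{\text{a.s.}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bn}{\bar\nu}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of the convergence of forecasts\\ in prediction markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\onehalfspacing
\maketitle

\begin{abstract}
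We give a short proof of the theorem of Badulina, Shatilovich and Zhitlukhin on
survival strategies and convergence of forecasts in a dynamic prediction market.
All its claims follow from the boundedness of one non-negative supermartingale,
which is built from the cube root of an agent's inverse wealth.
\end{abstract}

\section{Introduction}

A prediction market turns bets on an uncertain outcome into a forecast of that
outcome; see \citet{WZ04} for an overview. When betting is repeated, money flows
to the better forecasters, and their opinions gain weight. \citet{BSZ24} made this
precise for agents with arbitrary strategies. Their main theorem says that the
strategies which keep a positive share of wealth against all opponents are,
under positivity assumptions, those with square-summable forecast errors. It also
says that one such strategy makes the errors of the market square-summable.

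This paper gives a simpler proof of that theorem, with no additional assumptions.
We multiply the power $-1/3$ of an agent's wealth by an explicit exponential
factor. By Jensen's inequality and the inequality between the arithmetic and
geometric means of three numbers, the product is a non-negative supermartingale.
Its paths are therefore bounded, and this one bound gives both the survival of
the agent and the convergence of the market forecasts.

Survival of strategies has been studied in evolutionary finance since
\citet{BE92}; see in particular \citet{AES13} and \citet{ZT24}. The proofs of the
above theorem known to us are the original one and that of \citet{ST26}, who treat
continuous-time forecasts. Both follow \citet{AES13} in working with the logarithm
of wealth. They add a sum of relative entropies to it and obtain a local
submartingale. This process need not be integrable, so its convergence requires
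a stopping argument (Lemma~1 of \citealp{ST26}). They then use the convergence of
its compensator, Pinsker's inequality and a reverse bound for relative entropy.
In continuous time they also need a conditional Borel--Cantelli lemma. Our proof
uses none of these steps.

Two ideas are borrowed. The first is to prove necessity by letting a strategy
play against correct forecasters, as \citet{BSZ24} do. The second is to use powers
of a likelihood ratio in place of its logarithm. This goes back to \citet{Kak48},
and the closest work is that of \citet{Vov87,Vov09}, who compares forecasters
through the Hellinger and $\chi^2$ distances. If the payoffs are indicators and
an agent stakes all of its wealth, our supermartingale is, up to normalization,
a weighted geometric mean of two test martingales from \citet[Section~3]{Vov09}.
Inequality \eqref{amgm} below is a linearized H\"older inequality of the type used
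for R\'enyi divergences (see, e.g., \citealp{Mir17}). Our contribution is to apply
these ideas directly to wealth, with general payoffs and stakes, so that one
estimate gives the whole theorem.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} proves the main
theorem and then derives its refinement for the stationary case.
Section~\ref{sec:extended} shows that the same supermartingale works for
continuous-time forecasts. Theorems 1--3 correspond to Theorems 1--3 in the arXiv
version of \citet{BSZ24}.

\section{The model}
\label{sec:model}

Fix a probability space with a filtration $(\F_t)_{t\ge0}$, where $t$ is an
integer. Let $(X_t)_{t\ge1}$ be an adapted sequence with values in the simplex
$\Delta^N=\{x\in\R_+^N: x^1+\dots+x^N=1\}$. The correct forecast of $X_{t+1}$ is
$\mu_t=\E(X_{t+1}\mid\F_t)$. It is assumed that, for some constant $\epsilon>0$,
\begin{equation}
\label{positive}
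\mu_t^n\ge\epsilon\quad\text{for all } t\ge0,\ n=1,\dots,N.
\end{equation}

There are $M\ge2$ agents, whose initial wealths $W_0^m>0$ are non-random and sum
to~1. A \emph{strategy} is a pair $\sigma=(\nu,\lambda)$ of adapted sequences with
$\nu_t\in[0,1]$ and $\lambda_t\in\Delta^N$. An agent who follows it stakes the
fraction $\nu_t$ of its wealth at time $t$ and splits the stake among the
components of $X_{t+1}$ in the proportions $\lambda_t^n$. For a profile of
strategies $\sigma^m=(\nu^m,\lambda^m)$, $m=1,\dots,M$, the pool of bets and its
distribution over the components are
\[
\bn_t=\sum_{m=1}^M\nu_t^mW_t^m,\qquad
\bl_t=\frac1{\bn_t}\sum_{m=1}^M\nu_t^mW_t^m\lambda_t^m .
\]
The part $\bn_tX_{t+1}^n$ of the pool is paid to those who bet on component $n$,
in proportion to their bets. Thus
\begin{equation}
\label{wealth}
W_{t+1}^m=W_t^m\Biggl(1-\nu_t^m
+\nu_t^m\sum_{n=1}^NX_{t+1}^n\frac{\lambda_t^{mn}}{\bl_t^n}\Biggr).
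\end{equation}

As in \citet{BSZ24}, only those profiles are admitted in which some agent has
$\nu_t^m>0$ and $\lambda_t^{mn}>0$ for all $t,n$. Induction in \eqref{wealth} then
shows that $\bn_t>0$, $\bl_t^n>0$ and $\sum_mW_t^m=1$, and that $0<W_t^m\le1$ for
every agent whose proportions $\lambda_t^{mn}$ are all positive.

\begin{definition}
The vector $\bl_t\in\Delta^N$ is the \emph{market forecast} at time $t$.
\end{definition}

\begin{definition}
A strategy is \emph{survival} if the wealth of an agent $m$ who uses it satisfies
$\liminf_{t\to\infty}W_t^m>0$ \as, whatever the initial wealths and the strategies
of the other agents.
\end{definition}

\section{Main results}
\label{sec:main}

\subsection{The general case}

We write $\|\cdot\|$ for the Euclidean norm. The only fact from martingale theory
that we need is the maximal inequality (see \citealp[Chapter~7]{Shi19}): if $Z$ is
a non-negative adapted sequence with non-random $Z_0$ and
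$\E(Z_{t+1}\mid\F_t)\le Z_t$, then $\P(\sup_tZ_t\ge c)\le Z_0/c$ for all $c>0$.
In particular, $\sup_tZ_t<\infty$ \as\ No integrability has to be checked, since
conditional expectations of non-negative variables are always defined.

\begin{theorem}
\label{th1}
Let $\sigma=(\nu,\lambda)$ be a strategy with $\lambda_t^n>0$ for all $t,n$.

\smallskip
1) The condition
\begin{equation}
\label{condition}
\sum_{t=0}^\infty\|\lambda_t-\mu_t\|^2<\infty\ \as
\end{equation}
is sufficient for $\sigma$ to be survival. If $\nu_t$ is bounded away from zero,
it is also necessary.

\smallskip
2) If $\sigma$ is survival and $\nu_t$ is bounded away from zero, then in every
profile containing $\sigma$
\[
\sum_{t=0}^\infty\|\bl_t-\mu_t\|^2<\infty\ \as
\]
\end{theorem}

\begin{proof}
Take any profile in which agent 1 uses $\sigma$, and put
\[
a_t=\sum_n\frac{(\mu_t^n-\lambda_t^n)^2}{\lambda_t^n}
   =\sum_n\frac{(\mu_t^n)^2}{\lambda_t^n}-1,\qquad
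b_t=\sum_n\Bigl(\sqrt{\mu_t^n}-\sqrt{\bl_t^n}\Bigr)^2
   =2-2\sum_n\sqrt{\mu_t^n\bl_t^n}.
\]
The geometric mean of the three numbers $(\mu_t^n)^2/\lambda_t^n$,
$\sqrt{\mu_t^n\bl_t^n}$, $\sqrt{\mu_t^n\bl_t^n}$ is at most their arithmetic mean.
Summing over $n$ gives
\begin{equation}
\label{amgm}
\sum_n\mu_t^n\biggl(\frac{\bl_t^n}{\lambda_t^n}\biggr)^{1/3}
\le1+\frac{a_t-b_t}3 .
\end{equation}
By \eqref{wealth}, the ratio $W_{t+1}^1/W_t^1$ is a convex combination of the
numbers $1$ and $\lambda_t^n/\bl_t^n$, with weights $1-\nu_t$ and
$\nu_tX_{t+1}^n$. Apply the convex function $x^{-1/3}$ to it, take the conditional
expectation, and use \eqref{amgm} and $1+x\le e^x$:
\begin{equation}
\label{step}
\E\Biggl(\biggl(\frac{W_t^1}{W_{t+1}^1}\biggr)^{1/3}\;\Bigg|\;\F_t\Biggr)
\le1-\nu_t+\nu_t\sum_n\mu_t^n\biggl(\frac{\bl_t^n}{\lambda_t^n}\biggr)^{1/3}
\le e^{\nu_t(a_t-b_t)/3}.
\end{equation}
This says that
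\[
Z_t=\Biggl(\frac1{W_t^1}\exp\sum_{s<t}\nu_s(b_s-a_s)\Biggr)^{1/3}
\]
is a non-negative supermartingale. Hence $\sup_tZ_t<\infty$ \as

Suppose \eqref{condition} holds. By \eqref{positive}, on almost every path
$\min_n\lambda_t^n\ge\epsilon/2$ for all large $t$, so $\sum_ta_t<\infty$.
Therefore
\[
\frac1{W_t^1}\cdot\exp\sum_{s<t}\nu_sb_s=Z_t^3\exp\sum_{s<t}\nu_sa_s
\]
is \as\ bounded in $t$. Both factors on the left are at least 1, so each of them
is bounded. Also $\|\bl_t-\mu_t\|^2\le4b_t$, because
$|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$. Thus \eqref{condition} implies
\begin{equation}
\label{both}
\inf_tW_t^1>0\quad\text{and}\quad
\sum_{t=0}^\infty\nu_t\|\bl_t-\mu_t\|^2<\infty\quad\as
\end{equation}

1) Sufficiency is the first part of \eqref{both}. For necessity, let agent 1 use a
survival strategy $(\nu,\lambda)$ with $\nu_t>0$, and let all the others use
$(\nu,\mu)$, with the same $\nu$. In this profile
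$\bl_t-\mu_t=W_t^1(\lambda_t-\mu_t)$. The strategy of agent 2 satisfies
\eqref{condition} trivially, so \eqref{both}, applied to agent 2, gives
$\sum_t\nu_t(W_t^1)^2\|\lambda_t-\mu_t\|^2<\infty$ \as\ Since
$\liminf_tW_t^1>0$, we get
\begin{equation}
\label{weighted}
\sum_{t=0}^\infty\nu_t\|\lambda_t-\mu_t\|^2<\infty\ \as
\end{equation}
When $\nu_t$ is bounded away from zero, this is \eqref{condition}.

\smallskip
2) By claim 1, $\sigma$ satisfies \eqref{condition}. So \eqref{both} holds in every
profile containing $\sigma$, and the factor $\nu_t$ in it can be dropped.
\end{proof}

\begin{remark}
The proof allows the lower bound on $\nu_t$ to be random. \citet{BSZ24} assume in
claim 2 that $\lambda_t^n$ is also bounded away from zero, which we have not used.
\end{remark}

\begin{remark}
A small change removes the lower bound on the stakes: \emph{a strategy with
$\nu_t>0$ and $\lambda_t^n>0$ for all $t,n$ is survival if and only if
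\eqref{weighted} holds.} Necessity was proved above. For sufficiency, call $t$ bad
if $\min_n\lambda_t^n<\epsilon/2$, and redefine $a_t=4$ on the $\F_t$-measurable
event that $t$ is bad and $\nu_t\le1/2$. The bound between the outer terms of
\eqref{step} remains true, because $b_t\le2$ and on this event
\[
W_t^1/W_{t+1}^1\le(1-\nu_t)^{-1}\le e^{2\nu_t}\le e^{\nu_t(4-b_t)}.
\]
For bad $t$ we have $\|\lambda_t-\mu_t\|>\epsilon/2$. So, by \eqref{weighted}, the
sum of $\nu_t$ over bad $t$ is finite, and $a_t=4$ for all but finitely many of
them. For the other $t$ we have $a_t\le2\|\lambda_t-\mu_t\|^2/\epsilon$. Hence
$\sum_t\nu_ta_t<\infty$ \as, which is all that was needed for \eqref{both}.
\end{remark}

\subsection{The stationary case}

In a stationary environment, agents with wrong forecasts lose all their wealth in
the limit. The original proof of this uses a strong law for martingales together
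with the ergodic theorem. A pathwise bound makes the former unnecessary.

\begin{assumption}
\label{stationary}
(a) $X_t=X(s_t)$, where $(s_t)_{t\ge0}$ is an adapted stationary ergodic Markov
sequence and $X$ is a measurable function.

(b) If $\sum_nc_nX_{t+1}^n=0$ \as\ and the coefficients $c_n$ are measurable
functions of $s_t$, then all $c_n=0$ \as
\end{assumption}

Put $\mu(s)=\E(X_{t+1}\mid s_t=s)$.

\begin{theorem}
\label{th2}
Under Assumption~\ref{stationary}, let every agent use a strategy of the form
$\nu_t^m=\nu^m(s_t)$, $\lambda_t^m=\lambda^m(s_t)$ with all components bounded away
from zero, and let $\lambda^1(s)=\mu(s)$. If $\P(\lambda^m(s_t)\ne\mu(s_t))>0$,
then $W_t^m\to0$ \as
\end{theorem}

\begin{proof}
We may pass to the filtration generated by $(s_t)$, which changes neither the
wealths nor the validity of \eqref{positive}. Then $\mu_t=\mu(s_t)$. Put
\[
q_t=\max_n\frac{\mu_t^n}{\bl_t^n},\qquad
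R_t=1+\nu_t^m\sum_n\biggl(\frac{\lambda_t^{mn}}{\mu_t^n}-1\biggr)X_{t+1}^n .
\]
We have $q_t\ge1$, so \eqref{wealth} gives $W_{t+1}^m\le q_tR_tW_t^m$. By
Theorem~\ref{th1} and \eqref{positive}, $q_t\to1$ \as\ The variable $R_t$ is a
fixed function of $(s_t,s_{t+1})$, bounded and bounded away from zero, and
$\E R_t=1$. By Assumption~\ref{stationary}(b), it is not \as\ equal to 1. Hence
$\E\ln R_0<0$ by the strict concavity of the logarithm, and Birkhoff's ergodic
theorem yields
\[
\limsup_{t\to\infty}\frac1t\ln W_t^m
\le\lim_{t\to\infty}\frac1t\sum_{u<t}(\ln q_u+\ln R_u)=\E\ln R_0<0\quad\as
\qedhere
\]
\end{proof}

\section{Extension: continuous-time forecasts}
\label{sec:extended}

Now let the filtration be indexed by $s\in\R_+$, while $t$ still denotes an
integer. The stake $\nu_t$ is chosen at time $t$ and is spent during $[t,t+1)$
according to a non-random measure $dG$. Following \citet{ST26}, we require that
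$dG$ give mass 1 to each such interval. The proportions $\lambda_s\in\Delta^N$ form
a progressively measurable process. The market forecast and the wealth are given by
\[
\bl_s=\frac1{\bn_t}\sum_m\nu_t^mW_t^m\lambda_s^m,\qquad s\in[t,t+1),
\]
\[
W_{t+1}^m=W_t^m\Biggl(1-\nu_t^m+\int_{[t,t+1)}\nu_t^m
\sum_nX_{t+1}^n\frac{\lambda_s^{mn}}{\bl_s^n}\,dG(s)\Biggr).
\]
Admissible profiles and survival are defined as before. Let
$\mu_s\in\Delta^N$ be a progressively measurable version of
$\E(X_{[s]+1}\mid\F_s)$, where $[s]$ is the integer part of $s$. In place of
\eqref{positive}, it is enough to assume that $\mu_s^n>0$ for all $s,n$.

\begin{theorem}
\label{th3}
Let $\sigma=(\nu,\lambda)$ be a strategy with $\lambda_s^n$ bounded away from zero.

\smallskip
1) The condition $\int_{\R_+}\|\lambda_s-\mu_s\|^2\,dG(s)<\infty$ \as\ is
sufficient for $\sigma$ to be survival. If $\nu_t$ is bounded away from zero, it
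is also necessary.

\smallskip
2) If $\sigma$ is survival and $\nu_t$ is bounded away from zero, then
$\int_{\R_+}\|\bl_s-\mu_s\|^2\,dG(s)<\infty$ \as\ in every profile containing
$\sigma$.
\end{theorem}

\begin{proof}
Let agent 1 use any strategy with $\lambda_s^n>0$ and
$\int_{\R_+}a_s\,dG(s)<\infty$ \as, where $a_s$ and $b_s$ are as in the proof of
Theorem~\ref{th1}. This covers $\sigma$ under the condition of claim 1, and also
the strategy $(\nu,\mu)$, for which $a_s=0$. Put
\[
Z_t=\Biggl(\frac1{W_t^1}\exp\int_{[0,t)}\nu_{[s]}(b_s-a_s)\,dG(s)\Biggr)^{1/3}.
\]
The function $f(x,y)=\exp((y-\ln x)/3)$ is convex on $(0,\infty)\times\R$. For a
fixed outcome, consider the probability distribution which puts mass $1-\nu_t$ at
the point $(1,0)$ and mass $\nu_tX_{t+1}^n\,dG(s)$ at the point
$(\lambda_s^n/\bl_s^n,\,b_s-a_s)$, for $n=1,\dots,N$ and $s\in[t,t+1)$. The value
of $f$ at the mean of this distribution is $Z_{t+1}/Z_t$. By Jensen's inequality,
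\[
\frac{Z_{t+1}}{Z_t}\le1-\nu_t+\nu_t\int_{[t,t+1)}e^{(b_s-a_s)/3}
\sum_nX_{t+1}^n\biggl(\frac{\bl_s^n}{\lambda_s^n}\biggr)^{1/3}dG(s).
\]
The integrand is non-negative, and by \eqref{amgm} its conditional expectation
given $\F_s$ is at most 1. Tonelli's theorem and the tower property give
$\E(Z_{t+1}\mid\F_t)\le Z_t$. As in \eqref{both}, the boundedness of $Z$ implies
\begin{equation}
\label{both-ext}
\inf_tW_t^1>0\quad\text{and}\quad
\int_{\R_+}\nu_{[s]}\|\bl_s-\mu_s\|^2\,dG(s)<\infty\quad\as
\end{equation}

1) Sufficiency is the first part of \eqref{both-ext}. For necessity, let agent 1
use $\sigma$ and all the others use $(\nu,\mu)$. Then
$\bl_s-\mu_s=W_{[s]}^1(\lambda_s-\mu_s)$. Apply \eqref{both-ext} to agent 2 and
use that $\inf_t\nu_t>0$ and $\inf_tW_t^1>0$ \as

\smallskip
2) By claim 1, \eqref{both-ext} holds for $\sigma$ in every profile, and the factor
$\nu_{[s]}$ can be dropped.
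\end{proof}

\begin{thebibliography}{99}

\bibitem[Amir et~al., 2013]{AES13}
Amir, R., Evstigneev, I.~V., and Schenk-Hopp\'e, K.~R. (2013).
Asset market games of survival: a synthesis of evolutionary and dynamic games.
\emph{Annals of Finance}, 9(2):121--144.

\bibitem[Badulina et~al., 2024]{BSZ24}
Badulina, N., Shatilovich, D., and Zhitlukhin, M. (2024).
On convergence of forecasts in prediction markets. arXiv:2402.16345.
Journal version: \emph{Theory of Probability and Its Applications},
71(3):443--452, 2026.

\bibitem[Blume and Easley, 1992]{BE92}
Blume, L. and Easley, D. (1992).
Evolution and market behavior.
\emph{Journal of Economic Theory}, 58(1):9--40.

\bibitem[Kakutani, 1948]{Kak48}
Kakutani, S. (1948).
On equivalence of infinite product measures.
\emph{Annals of Mathematics}, 49(1):214--224.

\bibitem[Mironov, 2017]{Mir17}
Mironov, I. (2017).
R\'enyi differential privacy.
In \emph{30th IEEE Computer Security Foundations Symposium}, pages 263--275.

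\bibitem[Shatilovich and Tokaeva, 2026]{ST26}
Shatilovich, D. and Tokaeva, A. (2026).
A prediction market model with continuous-time forecasts. arXiv:2612.23296.

\bibitem[Shiryaev, 2019]{Shi19}
Shiryaev, A.~N. (2019).
\emph{Probability-2}. Springer, 3rd edition.

\bibitem[Vovk, 1987]{Vov87}
Vovk, V. (1987).
On a randomness criterion.
\emph{Soviet Mathematics Doklady}, 35:656--660.

\bibitem[Vovk, 2009]{Vov09}
Vovk, V. (2009).
Merging of opinions in game-theoretic probability.
\emph{Annals of the Institute of Statistical Mathematics}, 61:969--993.
Section numbers refer to arXiv:0705.0372.

\bibitem[Wolfers and Zitzewitz, 2004]{WZ04}
Wolfers, J. and Zitzewitz, E. (2004).
Prediction markets.
\emph{Journal of Economic Perspectives}, 18(2):107--126.

\bibitem[Zhitlukhin and Tokaeva, 2024]{ZT24}
Zhitlukhin, M.~V. and Tokaeva, A.~A. (2024).
Martingale methods in problems of existence of survival strategies.
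\emph{Teoriya Veroyatnostei i ee Primeneniya}, 69(4):653--667.

\end{thebibliography}

\end{document}
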